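# The Cost of Misjudging the Weight of Capital in a Linear Growth Model: a Kullback–Leibler Bound

Claude

*Autonomous unpublished manuscript*

*We consider the finite-horizon growth model with a constant linear technology and utility $C^{1-\alpha}K^{\alpha}$, and we estimate the loss caused by planning with a wrong value of $\alpha$. On the logarithmic scale, the loss never exceeds twice the Kullback–Leibler divergence of the true exponent from the one used. If at most one third of the resources can be consumed in one period, or if productivity does not exceed depreciation, the coefficient two can be replaced by one, which is best possible. For continuous time we obtain the corresponding sharp bound for general pairs of smooth concave utility functions homogeneous of the first degree. Examples show that the coefficient one fails in discrete time without some restriction, and that a single rise in productivity can make the loss unbounded.*

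## 1. INTRODUCTION

Grindea and Samuel [4] studied a one-sector model with linear production, called MUBELIN, whose performance is

$$V_\alpha=\sum_{n=0}^{N-1}C_n^{1-\alpha}K_n^{\alpha}.$$

The productivity $\beta$, the depreciation $\mu$ and the limits $\gamma,\delta$ of the rate of investment can be tied to data, but the exponent $\alpha$ expresses a value judgement. From ten numerical variants of one economy, the authors concluded that the solution is not very sensitive to $\alpha$. We determine how far this observation can be made into a general statement about the performance.

Suppose that the planner follows the trajectory $P_\alpha$ which is optimal for $\alpha$, while the true exponent is $\alpha'$. Writing $V^*_{\alpha'}$ for the maximum of $V_{\alpha'}$, we compare

$$\mathcal L=\ln\frac{V^*_{\alpha'}}{V_{\alpha'}(P_\alpha)}\qquad\text{with}\qquad D(\alpha'\|\alpha)=\alpha'\ln\frac{\alpha'}{\alpha}+(1-\alpha')\ln\frac{1-\alpha'}{1-\alpha}.$$

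The divergence $D$ is the loss of a buyer who makes the same mistake in dividing a fixed budget between two goods. It is also the familiar cost of wrong probabilities in proportional betting [2]. In a growth model one could expect a much larger loss, because the errors of successive years are compounded through capital. We prove, however, that for every horizon

$$\mathcal L\le 2D,\qquad\text{and}\qquad \mathcal L\le D\quad\text{if }\ \beta(1-\gamma)\le\tfrac13(1-\mu+\beta)\ \text{ or }\ \beta\le\mu .$$

The second bound cannot be improved. In continuous time the comparison with the static buyer needs no such restriction, and it extends to utility functions other than Cobb–Douglas.

Capital in the utility function was studied by Kurz [5] and by Majumdar and Mitra [6], and the welfare cost of imperfect plans by Mirrlees and Stern [8]. It is well known that a small error has a cost of the second order [1]. Quantitative error estimates, such as those of Santos [9], depend on the discount factor and on the curvature of the problem. We know of no earlier bound for this model which holds for errors of any size, uniformly in the horizon and in the rate of growth.

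Our main step is to show that the convex function $\ln V_\alpha^*$ becomes concave when a suitable entropy term is added. This resembles the reversed Lyapunov inequalities for log-concave densities [3] and sequences [7], and we pass from concavity to a global bound much as in [3]. Those inequalities concern the powers of one fixed function. Here the trajectory itself changes with the exponent, and a separate proof is needed.

## 2. DESCRIPTION OF THE MODEL

### 2.1. The state equation

Let $\beta>0$, $0\le\mu<1$ and $0\le\gamma<\delta\le1$. The model is

$$K_{n+1}=(1-\mu+\beta u_n)K_n,\qquad C_n=(1-u_n)\beta K_n,\qquad u_n\in[\gamma,\delta],\qquad K_0=1 .$$

We take as control the consumption rate $c_n=C_n/K_n$, and put

$$A=1-\mu+\beta,\quad a=\beta(1-\delta),\quad b=\beta(1-\gamma),\quad p=1-\alpha,\quad q=1-\alpha'.$$

Then $0\le a<b<A$ and

$$K_{n+1}=(A-c_n)K_n,\qquad c_n\in[a,b],\qquad V_\alpha=\sum_{n=0}^{N-1}K_nc_n^{\,p}.$$

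The ratio $b/A$ is the largest share of the resources (output plus surviving capital) which may be consumed in one period. We always suppose $0<\alpha<1$. For the extreme values of $\alpha'$ we have $V_0=\sum C_n$ and $V_1=\sum K_n$. Note that $D(\alpha'\|\alpha)=D(q\|p)$.

### 2.2. The optimal trajectory

We recall the solution found in [4], numbering the periods backwards. The optimal performance $\psi_j$ of a unit of capital over $j$ periods satisfies

$$\psi_0=0,\qquad \psi_{j+1}=\max_{a\le c\le b}\{c^p+(A-c)\psi_j\}. \tag{1}$$

The unique maximizer $\hat c_j$ is the point of $[a,b]$ nearest to $(p/\psi_j)^{1/\alpha}$, with $\hat c_0=b$. The trajectory $P_\alpha$ uses $c_n=\hat c_{N-1-n}$, and $V_\alpha^*=\psi_N$.

The right side of (1) increases with $\psi_j$, and $\psi_1>\psi_0$. Hence $\psi_j$ increases with $j$, and $\hat c_j$ is non-increasing and positive. By the envelope theorem, $\psi_j$ is continuously differentiable in $\alpha$.

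## 3. DEPENDENCE OF THE OPTIMAL PERFORMANCE ON THE EXPONENT

Throughout this section $A\ge1$ and $a=0$. For $X\ge1$ we define

$$\lambda=\frac1{X+\alpha},\qquad k=k(X)=\frac1\alpha\ln\Big[A\Big(1+\frac\alpha X\Big)\Big],\qquad Q(z,X)=\frac\lambda k z^2+\frac{(\lambda Xz-1)^2}{(1-\lambda)X}.$$

We shall differentiate (1) twice with respect to $\alpha$ and follow the second derivative from period to period. Its sign alone is not preserved by this recursion, and $Q$ is the margin needed for an induction. Proposition 3.1 provides the induction step and Proposition 3.2 the initial step.

Since the logarithmic mean lies between the geometric and the arithmetic mean, we have, for all $X>0$,

$$\frac1{X+\alpha/2}\le\frac1\alpha\ln\Big(1+\frac\alpha X\Big)\le\frac1{\sqrt{X(X+\alpha)}}. \tag{2}$$

**Proposition 3.1**

Let $X\ge1$, $k=k(X)$ and $X_1=e^kX$. For every real $z$,

$$\frac{(z-k)^2}{k(X-p)}+\frac1X\ \ge\ Q(z,X_1). \tag{3}$$

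*Proof*

We use the following functions of $k$:

$$E=e^{-k},\quad m=\frac1{e^k-1},\quad M=km,\quad M_+=M+k=Me^k,$$

$$\theta=\frac{1-M}k,\qquad \tau=\frac\theta M=\frac{e^k-1-k}{k^2},\qquad v=MM_+=\Big(\frac{k/2}{\sinh(k/2)}\Big)^2 .$$

The inequalities $1\le \sinh x/x\le e^{x^2/6}$ and $\coth x\le1/x+x/3$ give

$$1-\frac{k^2}{12}\le v\le1,\qquad M\le e^{-k/2},\qquad \tau\ge\frac1{1+M},\qquad \theta\ge\frac12-\frac k{12}. \tag{4}$$

The two middle inequalities are restatements of $v\le1$.

Step 1) Elimination of $z$.

By Jensen's inequality for the concave function $w\mapsto w/(1+\alpha w)$,

$$k(X_1)=k-\int_0^k\frac{ds}{Xe^s+\alpha}\ \ge\ k\Big(1-\frac1{M_+X+\alpha}\Big).$$

Consequently

$$Q(z,X_1)\le\frac{z^2}{k(X_1+\alpha)}\Big(1+\frac1{M_+X-p}\Big)+\frac{(X_1z-X_1-\alpha)^2}{X_1(X_1+\alpha)(X_1-p)} .$$

Subtracting this bound from the left side of (3) and collecting powers of $z$, we obtain

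$$\Big(\frac1{X-p}-\frac1{X_1-p}\Big)\big(F_1z^2-2z+F_2\big),$$

where $F_1=1/k-(X-p)U$, $F_2=k+(X-p)W$, and

$$U=\frac m{X+\alpha E}\Big(1+\frac\theta{M_+X-p}\Big),\qquad W=\frac{(1+M)X-m+\alpha E}{X^2}.$$

We have $F_1F_2-1=(X-p)\,UW F$, with

$$F=\frac1{kU}-\frac kW-(X-p). \tag{5}$$

It is therefore enough to show that $W>0$ and $F\ge0$. In terms of $y=kX-1$, formula (5) becomes

$$F=1+\tau(1+y-R)-\alpha\Big(1-\frac1{M_+}\Big)-S,$$

$$R=\frac{1+y+\alpha kE}{1+M_+y+\alpha k},\qquad S=\frac kW=\frac{(1+y)^2}{1+(1+M)y+\alpha kE}.$$

Step 2) Reduction to $\alpha=1$.

Put $y_1=-k/2$ if $k\le1$, and $y_1=0$ if $k>1$. Then $y\ge\alpha y_1$, by (2) in the first case and by $X\ge1$ in the second. We now fix $k$ and treat $\alpha\in[0,1]$ and $y\ge\alpha y_1$ as independent variables.

Let $R_0(\alpha)$ and $S_0(\alpha)$ be the values of $R$ and $S$ at $y=\alpha y_1$. We have

$$R_0=\frac{1+\alpha d_1}{1+\alpha d_2},\qquad d_1=y_1+kE,\qquad d_2=M_+y_1+k .$$

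Here $d_2\ge\max(d_1,0)$. This is clear for $k>1$; for $k\le1$ it follows from $M_+\le1+k$ and $1-E\ge k/2$. Hence $R_0$ is convex.

The denominator of $S_0$ is at least $1$ for $k>1$, and at least $1-k(1-E)>0$ for $k\le1$. Thus $S_0$, the square of an affine function divided by a positive affine function, is also convex. Both denominators increase with $y$, so that they remain positive and $W>0$.

The mediant inequality and the Cauchy–Schwarz inequality give, respectively,

$$R\le\max(R_0,1/M_+),\qquad S\le S_0+\frac{y-\alpha y_1}{1+M}.$$

Since $\tau\ge1/(1+M)$, it follows that

$$F\ge F_0(\alpha):=1+\tau\big[1+\alpha y_1-\max(R_0,1/M_+)\big]-\alpha\Big(1-\frac1{M_+}\Big)-S_0 .$$

The function $F_0$ is concave and $F_0(0)=0$. It remains to show that $F_0(1)\ge0$.

Step 3) The value at $\alpha=1$.

The inequality $R_0(1)\ge1/M_+$ is equivalent to $\tau\le1$. Moreover, $\tau\le e-2<1$ for $k\le1$. There are therefore three cases.

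**Case i)** $k>1$, $\tau>1$. Then

$$F_0(1)=1+(\tau-1)\Big(1-\frac1{M_+}\Big)-\frac1{1+kE}>0 .$$

**Case ii)** $k>1$, $\tau\le1$. Then

$$F_0(1)=\frac{e^k-1}{k(1+k)}-\frac1{1+kE}.$$

This has the sign of $e^k-1-k^2-kE$, which is at least $e-2-1/e>0$.

**Case iii)** $k\le1$. Now $F_0(1)$ is the value of (5) for $\alpha=1$, $p=0$, $X=1/k-1/2$, namely

$$\frac{X(X+E)}{MX+\theta E}-\frac{kX^2}{(1+M)X-mE}-X=\frac{XE\,\big[(1-v)X(e^kX-2/k)+\theta X-mE(1-\theta)\big]}{(MX+\theta E)\big((1+M)X-mE\big)} .$$

The denominator is positive, by Step 2). We have $e^kX\ge(1+k)(1-k/2)/k\ge1/k$. By (4), the square bracket is then at least

$$X\Big(\frac12-\frac k6\Big)-\frac{e^{-3k/2}(1+k/6)}{2k}\ \ge\ \frac{(1-k/2)(1-k/3)-e^{-4k/3}}{2k}.$$

By concavity on $[0,1]$, $\ln[(1-k/2)(1-k/3)]\ge-k\ln3\ge-4k/3$. This completes the proof.

**Proposition 3.2**

Let $j$ be the first index for which $\hat c_j<b$, and put $X=pA/\hat c_j$, $z=\ln(b/\hat c_j)$. Then $X\ge1$ and

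$$(1-\lambda)\big(pQ(z,X)-1\big)\le1 .$$

If $b\le A/3$, then $pQ(z,X)\le1$.

*Proof*

Since $j\ge1$, we have $p\hat c_j^{-\alpha}=\psi_j\ge b^p\ge\hat c_j^{\,p}$. Hence $\hat c_j\le p$ and $X\ge1$.

Put $t=b/A<1$ and $h=\alpha^{-1}\ln(1+\alpha t/p)$, so that $p/X=te^{-z}$. Applying (2) at the point $p/t$, and noting that $p/t+\alpha\ge1$, we get $ph\le t$ and $ph^2\le t$.

From $\psi_{j-1}\le pb^{-\alpha}$ we obtain

$$p\hat c_j^{-\alpha}=b^p+(A-b)\psi_{j-1}\le pb^{-\alpha}A(1+\alpha t/p).$$

Therefore $z\le\alpha^{-1}\ln A+h\le k+h$. By (2), $\lambda\le k$, so that

$$\frac\lambda kz^2\le\lambda z+h\,\frac{\lambda z}{k}\le\lambda z+h\min(z,\lambda+h).$$

Since $0\le\lambda Xz\le z$, we also have $(\lambda Xz-1)^2\le\omega:=\max\{1,(z-1)^2\}$. Together these estimates give

$$pQ(z,X)\le t\Big[ze^{-z}+\min(z,1+\lambda)+\frac{\omega e^{-z}}{1-\lambda}\Big]. \tag{6}$$

It follows that

$$(1-\lambda)(pQ-1)\le(z+\omega)e^{-z}+(1-\lambda)\min(z-1,\lambda).$$

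The function $(z+\omega)e^{-z}$ is decreasing for $z\ge0$. Thus the right side is at most $1$ for $z\le1$, and at most $2/e+1/4<1$ for $z\ge1$.

Suppose now that $t\le1/3$. Then $X\ge\max(1,3p)$, whence $X-p\ge2/3$ and $1/(1-\lambda)\le5/2$. For $0\le z\le2$ the bracket in (6) is at most $z+(z+5/2)e^{-z}$, a convex function which is less than $3$ at both ends. For $z\ge2$ it is at most $2e^{-2}+2+10e^{-3}<3$. Hence $pQ\le1$.

We combine the two propositions, writing $H(\alpha)=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$.

**Theorem 3.1**

Let $A\ge1$ and $a=0$. Then $\ln V_\alpha^*+2H(\alpha)$ is concave on $(0,1)$. If $b\le A/3$, then $\ln V_\alpha^*+H(\alpha)$ is concave.

*Proof*

Both functions are continuously differentiable. We may therefore leave aside the finitely many $\alpha$ for which $p=b\sum_{i<j}(A-b)^i$ with some $j\le N$. Near any other $\alpha$, the set of indices $j\le N$ with $\hat c_j<b$ does not change, and all the quantities below are smooth. Denoting $d/d\alpha$ by a dot, we put, for $j\ge1$,

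$$x_j=\ln\psi_j+H(\alpha),\qquad z_j=\frac{x_j}\alpha-\dot x_j,\qquad \sigma_j=-\alpha\ddot x_j .$$

Since $-\alpha\ddot H=1/p$, we must show that $\sigma_N\ge-1/p$, and that $\sigma_N\ge0$ when $b\le A/3$.

Let $j_0$ be the first index with $\hat c_{j_0}<b$. For $j\le j_0$ we have $\psi_j=b^p\sum_{i<j}(A-b)^i$, so that

$$\dot x_j=\ln\frac p{\alpha b},\qquad \sigma_j=\frac1p .$$

We may thus suppose $j_0<N$.

For $j\ge j_0$ we have $\psi_j=p\hat c_j^{-\alpha}$. Put $X_j=pA/\hat c_j$, and let $\lambda_j,k_j$ be the corresponding values of $\lambda,k$. Then $X_j=\alpha Ae^{x_j/\alpha}$, and (1) reads

$$x_{j+1}=x_j+\ln\big(A+e^{-x_j/\alpha}\big)=x_j+\alpha k_j .$$

In particular $X_{j+1}=e^{k_j}X_j\ge1$ and $z_{j_0}=\ln(b/\hat c_{j_0})$. Differentiation gives

$$\dot x_{j+1}=\dot x_j+\lambda_jz_j,\qquad \alpha\dot z_j=\sigma_j-z_j,\qquad \alpha\dot\lambda_j=\lambda_j^2X_jz_j-\lambda_j ,$$

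and therefore

$$z_{j+1}=(1-\lambda_j)z_j+k_j,\qquad \sigma_{j+1}=(1-\lambda_j)\sigma_j+2\lambda_jz_j-\lambda_j^2X_jz_j^2 .$$

With $e_j=\sigma_j-Q(z_j,X_j)$, the last relation can be written

$$\sigma_{j+1}=(1-\lambda_j)e_j+\frac{(z_{j+1}-k_j)^2}{k_j(X_j-p)}+\frac1{X_j}.$$

Proposition 3.1 now yields $e_{j+1}\ge(1-\lambda_j)e_j$. By Proposition 3.2, $(1-\lambda_{j_0})e_{j_0}\ge-1/p$, and $e_{j_0}\ge0$ if $b\le A/3$. Since $0<\lambda_j<1$ and $\sigma_N\ge e_N$, both assertions follow.

## 4. THE BOUND FOR THE LOSS

In the next three propositions $0<\alpha'<1$ and $D=D(\alpha'\|\alpha)$.

**Proposition 4.1**

If $A\ge1$ and $a=0$, then $\mathcal L\le2D$. If moreover $b\le A/3$, then $\mathcal L\le D$.

*Proof*

Put $\Lambda(s)=\ln V_s^*$. The function $s\mapsto\ln V_s(P_\alpha)$ is the logarithm of a sum of exponentials, hence convex. It lies below $\Lambda$ and touches it at $\alpha$, so that

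$$\ln V_{\alpha'}(P_\alpha)\ge\Lambda(\alpha)+(\alpha'-\alpha)\dot\Lambda(\alpha).$$

If $\Lambda+\nu H$ is concave, then

$$\Lambda(\alpha')\le\Lambda(\alpha)+(\alpha'-\alpha)\dot\Lambda(\alpha)+\nu\big[H(\alpha)+(\alpha'-\alpha)\dot H(\alpha)-H(\alpha')\big].$$

The bracket equals $D$, whence $\mathcal L\le\nu D$. Theorem 3.1 supplies $\nu=2$ and $\nu=1$, respectively.

**Proposition 4.2**

If $A\le1$ and $a=0$, then $\mathcal L\le D$.

*Proof*

Let $\varphi_j(q)$ be the true performance of the last $j$ periods of $P_\alpha$, per unit of capital:

$$\varphi_0=0,\qquad \varphi_{j+1}(q)=\hat c_j^{\,q}+(A-\hat c_j)\varphi_j(q).$$

Fix $j$ and put $x(q)=\hat c_j^{\,1-q}\varphi_j(q)$. This is a non-negative combination of the functions $(\hat c_i/\hat c_j)^q$, $i<j$, so it is convex and non-decreasing in $q$. Since $A\le1$, induction gives $x(1)=\varphi_j(1)\le1$. We claim that

$$e^{-D}s^q\le1+x(q)(s-1)\qquad\text{for }0\le s\le b/\hat c_j . \tag{7}$$

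The weighted inequality of the arithmetic and geometric means gives $1+x(s-1)\ge e^{-D(q\|x)}s^q$ for $0<x<1$. Thus (7) holds whenever $x(q)$ lies between $p$ and $q$.

If $\hat c_j<b$, then $x(p)=p$. Monotonicity, convexity and $x(1)\le1$ then place $x(q)$ between $p$ and $q$.

If $\hat c_j=b$, then $x(q)=x(p)\le p$. Either $x(q)\ge q$, and the same argument applies, or $x(q)<q$. In the latter case $s\le1$ gives $s^q\le1+q(s-1)\le1+x(q)(s-1)$. This proves (7).

Taking $s=c/\hat c_j$ in (7), we obtain, for every admissible $c$,

$$e^{-D}c^q+(A-c)\varphi_j(q)\le\varphi_{j+1}(q).$$

By induction in (1), written for the exponent $q$, we conclude that $e^{-D}V^*_{\alpha'}\le\varphi_N(q)=V_{\alpha'}(P_\alpha)$.

**Proposition 4.3**

Fix $A,b,\alpha,\alpha'$ and $0<\kappa\le1$. If $V_{\alpha'}(P_\alpha)\ge\kappa V^*_{\alpha'}$ holds for all horizons when $a=0$, then it holds for all horizons and all $a<b$.

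*Proof*

Let $a>0$, and let $P^0$ be the $\alpha$-optimal trajectory for the lower limit $0$. The two recursions (1) coincide until $(p/\psi_j)^{1/\alpha}$ first falls to $a$ or below, and in both it stays there afterwards. Hence $P_\alpha$ is obtained from $P^0$ by raising to $a$ all the rates below $a$. Also, imposing the limit $a$ does not increase $V^*_{\alpha'}$. We use induction on $N$, the case $N=1$ being trivial.

**Case i)** $P_\alpha$ begins with a rate above $a$. Then $P_\alpha=P^0$, and the assertion follows.

**Case ii)** $P_{\alpha'}$ begins with a rate above $a$. Then the optimal $\alpha'$-performance of a unit of capital over any $j<N$ periods is less than $qa^{q-1}$. Raise the rates of $P^0$ one at a time, starting with the latest. At each change the continuation is admissible, so its $\alpha'$-performance $\varphi$ per unit of capital is less than $qa^{q-1}$. Therefore $c^q+(A-c)\varphi$ increases on $[0,a]$, and $V_{\alpha'}(P_\alpha)\ge V_{\alpha'}(P^0)$.

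**Case iii)** Both trajectories begin with the rate $a$. They have the same utility in the first period and the same $K_1$, and we apply the induction hypothesis to the remaining periods.

The three propositions give our main result.

**Theorem 4.1**

In the model of section 2, for every horizon, every $0<\alpha<1$ and every $0\le\alpha'\le1$,

$$V_{\alpha'}(P_\alpha)\ge e^{-2D(\alpha'\|\alpha)}\,V^*_{\alpha'} .$$

If $\beta(1-\gamma)\le\frac13(1-\mu+\beta)$ or $\beta\le\mu$, then

$$V_{\alpha'}(P_\alpha)\ge e^{-D(\alpha'\|\alpha)}\,V^*_{\alpha'} . \tag{8}$$

*Proof*

Only $\alpha'=0$ and $\alpha'=1$ remain. We pass to the limit in $\alpha'$ in the comparison of $P_\alpha$ with a fixed trajectory having positive rates. Such trajectories are dense among the admissible ones.

**Corollary**

Under the hypothesis of (8), the trajectory $P_\alpha$ attains simultaneously at least the fraction $\alpha$ of the largest admissible $\sum K_n$ and at least the fraction $1-\alpha$ of the largest admissible $\sum C_n$.

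*Proof*

Take $\alpha'=1$ and $\alpha'=0$ in (8).

*REMARK*

Discounting with a factor $\rho$ amounts to replacing $A,a,b$ by $\rho A,\rho a,\rho b$. The proofs involve only these three numbers, so the theorem remains valid, with $\rho A\le1$ in place of $\beta\le\mu$.

## 5. GENERAL UTILITY FUNCTIONS IN CONTINUOUS TIME

Let $r$ be real, $0<a<b$, and

$$\frac{dK}{dt}=(r-c)K,\qquad K(0)=1,\qquad c(t)\in[a,b],\qquad J_f(c)=\int_0^TKf(c)\,dt .$$

The integrand is the homogeneous utility $Kf(C/K)$. The planner uses $f$, and the true function is $g$. Both are positive, increasing, differentiable and strictly concave on $(0,\infty)$.

*Definition*

The *static efficiency* of $f$ with respect to $g$ is

$$\kappa(f,g)=\inf_{c,s>0}\ \frac{g(c)}{g(s)}\cdot\frac{f(c)+f'(c)(s-c)}{f(c)} . \tag{9}$$

At the prices $f'(c)$ for consumption and $f(c)-cf'(c)$ for capital, a buyer guided by $f$ chooses the proportion $C/K=c$. The expression in (9) compares the true utility of this purchase with that of an equally expensive one in the proportion $s$. For $f=c^p$ and $g=c^q$ we find $\kappa=e^{-D(q\|p)}$.

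**Theorem 5.1**

If $c^*$ maximizes $J_f$, then $J_g(c^*)\ge\kappa(f,g)\,J_g(c)$ for every admissible control $c$. For each pair $f,g$, no larger constant is valid for all $r,a,b,T$.

*Proof*

Let $\psi(\tau)$ solve

$$\psi'=\max_{a\le c\le b}\{f(c)+(r-c)\psi\},\qquad\psi(0)=0,$$

and let $\hat c(\tau)$ be the unique maximizer. The usual verification argument gives $c^*(t)=\hat c(T-t)$ almost everywhere and $J_f(c^*)=\psi(T)$. We have $\psi''=(r-\hat c)\psi'$, so that $\psi'>0$. The function $m=\psi/\psi'$ satisfies

$$m'=1+m(\hat c-r)=f(\hat c)/\psi'>0 .$$

Thus $m$ increases from $0$ to $\bar m=m(T)$, and we may regard $I=\psi'$ and $\eta=g(\hat c)/f(\hat c)$ as functions of $m$. Along the optimal trajectory $K(t)\psi'(T-t)$ is constant, equal to $\psi(T)/\bar m$. Hence

$$J_g(c^*)=\frac{\psi(T)}{\bar m}\int_0^{\bar m}\eta\,dm . \tag{10}$$

For $s\in[a,b]$ we have $(f'(\hat c)-\psi)(s-\hat c)\le0$. By (9), for every $m$,

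$$\kappa g(s)\le\eta\,[f(\hat c)+\psi\,(s-\hat c)]=\eta(m)I(m)\,[1+m(s-r)] . \tag{11}$$

We may suppose $\kappa>0$. Let $c$ be any admissible control, $K$ its capital and $J=J_g(c)$. As in the one-dimensional proof of the Prékopa–Leindler inequality, we match the two trajectories by the fraction of the integral which remains. Put

$$w(t)=\frac{\bar m}J\int_t^TKg(c),\qquad \nu=-w'=\frac{\bar mKg(c)}J .$$

Apply (11) with $m=w(t)$ and $s=c(t)$, take logarithms, and use $\ln y\le y-1$:

$$\ln\frac{\kappa J}{\bar m}\le\ln K+\ln(\eta I)(w)+\frac{1+w(c-r)}\nu-1 .$$

We multiply by $\nu$ and integrate over $[0,T]$. Integration by parts gives $\int\nu\ln K=\int w(r-c)$, so that the terms containing the control cancel:

$$\bar m\ln\frac{\kappa J}{\bar m}\le\int_0^{\bar m}\ln(\eta I)\,dm+T-\bar m .$$

For $g=f$ and $c=c^*$ we have $\kappa=\eta=1$, $w(t)=m(T-t)$ and $\nu=1+w(c-r)$. Every step is then an equality, which gives

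$$\bar m\ln\frac{\psi(T)}{\bar m}=\int_0^{\bar m}\ln I\,dm+T-\bar m .$$

Subtracting, and using Jensen's inequality and (10), we obtain

$$\kappa J\le\psi(T)\exp\Big(\frac1{\bar m}\int_0^{\bar m}\ln\eta\,dm\Big)\le J_g(c^*).$$

For the last assertion, fix numbers $c,s>0$, choose $(a,b)$ containing both, and put $r=c-f(c)/f'(c)<0$. As $T\to\infty$, $\psi(T)\to f'(c)$ and $c^*(t)\to c$. Therefore $J_g(c^*)\to g(c)/(c-r)$, while the performance of the constant control $s$ tends to $g(s)/(s-r)$. The quotient of these limits is the expression in (9).

## 6. EXAMPLES AND CONCLUSIONS

We return to discrete time. In all four examples $\gamma=0$ and $\delta=1$.

### 6.1. The bound (8) is exact for every pair of exponents in $(0,1)$

Take $\mu=1/2$ and $\beta=1/2-\varepsilon$, with $\varepsilon$ so small that $\varepsilon p/\alpha$ and $\varepsilon q/\alpha'$ are less than $b$. The map (1) is a contraction. Its fixed point is $\max_c c^p/(\varepsilon+c)$, attained at $\bar c=\varepsilon p/\alpha$, and $\hat c_j\to\bar c$. As $N\to\infty$,

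$$V_{\alpha'}(P_\alpha)\to\frac{\bar c^{\,q}}{\varepsilon+\bar c}=\varepsilon^{-\alpha'}p^q\alpha^{\alpha'},\qquad V^*_{\alpha'}\to\varepsilon^{-\alpha'}q^q(\alpha')^{\alpha'} .$$

Hence $\mathcal L\to D(\alpha'\|\alpha)$.

### 6.2. The coefficient of $D$ cannot be lowered for growing economies

Let $\beta>\mu$, $S_j=\sum_{i<j}A^i$ and $\alpha'=1$, so that $V_1^*=S_N$. Let $p\to0$. For $j\ge1$ we have $\psi_j\to S_j$ and $\hat c_j\sim p/S_j$. The derivative of $\sum K_n$ with respect to $c_n$, at zero rates, is $-A^nS_{N-1-n}$. Thus

$$V_1(P_\alpha)=S_N-pS_{N-1}+o(p).$$

Since $D(1\|\alpha)\sim p$, the ratio $\mathcal L/D$ tends to $S_{N-1}/S_N$, which in turn tends to $1/A$ as $N\to\infty$. We can take $A$ arbitrarily close to $1$ while keeping $b\le A/3$.

### 6.3. The bound (8) needs a restriction

Take $N=3$, $\beta=1-\varepsilon$, $\mu=1-3\varepsilon$, $\alpha=\varepsilon$ and $\alpha'=s\varepsilon$, with $s\ge1$ fixed. With $c_2=b$ we have, as $\varepsilon\to0$ and uniformly in $c_0,c_1$,

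$$V_{s\varepsilon}=1+\varepsilon w_s(c_0,c_1)+o(\varepsilon),$$

$$w_s=2-sc_0\ln c_0+(1-c_0)(1+c_1-sc_1\ln c_1).$$

Put $y=1+se^{1/s-1}$. The maximum of $w_s$ on $[0,1]^2$ is attained only at $c_1=e^{1/s-1}$, $c_0=e^{-1-y/s}$, and equals

$$w^*(s)=2+y+se^{-1-y/s}.$$

The first two rates of $P_\alpha$ therefore tend to $(e^{-3},1)$, and

$$\mathcal L/\varepsilon\to w^*(s)-w_s(e^{-3},1),\qquad D/\varepsilon\to s\ln s-s+1 .$$

Both limits vanish at $s=1$ together with their first derivatives. Their second derivatives there, from the right, are $1+3e^{-3}$ and $1$. Hence $\mathcal L/D$ comes arbitrarily close to $1+3e^{-3}>1.149$. In particular, Theorem 5.1 does not carry over to discrete time as it stands.

### 6.4. One rise in productivity destroys every bound

Fix $0<\alpha'<\vartheta<\alpha<1$ and $\mu=0.1$. Let $\beta=0.1$ during $L$ periods, and then $\beta=0.2$ during $\lceil\vartheta\ln L/\ln1.1\rceil$ further periods. Each stage by itself satisfies $b\le A/3$.

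For either exponent, the optimal performance of a unit of capital over the second stage is of the exact order $L^\vartheta$. For the exponent $\alpha$, denote it by $\psi_*$. The constant rate $1/L$ in the first stage shows that $V_\alpha^*$ is at least of the order $L^\alpha$.

For large $L$ the optimal rates of the first stage are interior, and there $\psi_{j+1}/\psi_j=1+\alpha\hat c_j/p$. Thus, on $P_\alpha$,

$$K_L\le\exp\Big(-\sum_{n<L}c_n\Big)\le\big(\psi_*/V_\alpha^*\big)^{p/\alpha}\to0 .$$

The second stage therefore contributes $o(L^\vartheta)$ to $V_{\alpha'}(P_\alpha)$. In the first stage $\sum C_n\le1$ and $\sum K_n\le L$, so that by Hölder's inequality it contributes at most $L^{\alpha'}$. Since $V^*_{\alpha'}$ is at least of the order $L^\vartheta$, we get $\mathcal L\to\infty$, however close $\alpha'$ is to $\alpha$.

### 6.5. Conclusions

For RUN II of [4] we have $b/A=0.297/1.28<1/3$, and for the variants I.4–I.6 we have $b/A=0.215/1.163<1/3$. In these economies (8) holds for every horizon. For instance, the trajectory computed with $\alpha=0.5$ attains at least 98% of the optimum for every $\alpha'\in[0.4,0.6]$, and at least 92% for every $\alpha'\in[0.3,0.7]$.

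In terms of performance, the weak sensitivity noticed in [4] is thus a property of the model itself. Examples 6.1 and 6.2 show that our estimate of it is sharp, and example 6.4 shows that it does not follow from concavity and homogeneity alone.

Two constants are not determined here. The best coefficient of $D$ without any restriction on $b/A$ lies between $1+3e^{-3}$ and $2$, and we do not claim that $1/3$ is the largest threshold for (8).

## REFERENCES

1. AKERLOF, G.A., YELLEN, J.L.: *Can Small Deviations from Rationality Make Significant Differences to Economic Equilibria?* American Economic Review, 75, 1985, pp. 708–720.
2. COVER, T.M., THOMAS, J.A.: *Elements of Information Theory.* 2nd ed., Wiley, 2006, ch. 6.
3. FRADELIZI, M., MADIMAN, M., WANG, L.: *Optimal Concentration of Information Content for Log-Concave Densities.* arXiv:1508.04093.
4. GRINDEA, S., SAMUEL, J.: *An Economic Growth Model with Objective Function Depending Explicitly on the Level of Capital.* Bucharest, 1976.
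5. KURZ, M.: *Optimal Economic Growth and Wealth Effects.* International Economic Review, 9, 1968, pp. 348–357.
6. MAJUMDAR, M., MITRA, T.: *Periodic and Chaotic Programs of Optimal Intertemporal Allocation in an Aggregative Model with Wealth Effects.* Economic Theory, 4, 1994, pp. 649–676.
7. MELBOURNE, J., PALAFOX-CASTILLO, G.: *A Discrete Complement of Lyapunov's Inequality and Its Information Theoretic Consequences.* arXiv:2111.06997.
8. MIRRLEES, J.A., STERN, N.H.: *Fairly Good Plans.* Journal of Economic Theory, 4, 1972, pp. 268–288.
9. SANTOS, M.S.: *Accuracy of Numerical Solutions Using the Euler Equation Residuals.* Econometrica, 68, 2000, pp. 1377–1402.
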